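# Expectation Propagation performs a smoothed gradient descent even when there is no gradient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expectation Propagation (EP) replaces an intractable posterior by a Gaussian. Dehaene (2016) showed that each EP update is a smoothed Newton step. He concluded that EP approaches Newton's method when the data are many, and Variational Bayes (VB) when the factors are weak. His representation needs differentiable factors, uses a different kernel for each factor, and comes with no error bound.

We remove these restrictions. For weak factors, we show that EP is a Newton step with one Gaussian kernel, plus an explicit correction, up to a third-order error with a dimension-free constant. The correction shows that weak factors do not always turn EP into VB. We then treat locally asymptotically normal models, including every i.i.d. model that is differentiable in quadratic mean with nonsingular information. Started at the scale of the posterior, EP is asymptotically exact after one sweep, and it converges geometrically with a ratio that tends to zero. This holds for sequential, parallel and minibatch EP, without damping or log-concavity. It covers models in which both VB and the Laplace approximation fail.

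Our target is a density on $\mathbb R^d$ given as a product of nonnegative measurable factors:
$$p(\theta)\propto\prod_i f_i(\theta),\qquad \phi_i=-\log f_i,\qquad \psi=\sum_i\phi_i .$$

For each factor, EP keeps an approximation $q_i$ whose logarithm is a quadratic polynomial. The global approximation is $q\propto\prod_i q_i$. To update $q_i$, EP forms the *cavity* $q/q_i$ and the *hybrid* $h_i\propto f_i\,q/q_i$. It takes the Gaussian with the mean and covariance of $h_i$, and divides it by the cavity.

A *schedule* is an ordered partition of the indices into blocks. A *sweep* visits the blocks in order and updates the members of each block simultaneously. A single block gives parallel EP, and singletons give the sequential EP of Minka (2001).

We first recall what is known. We then study one update, compare EP with VB, and finally study the whole iteration. The proofs of the numbered results are in the appendix.

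## 1 The smoothed gradient representation

Let $\mu_i$ be the mean of $h_i$. Theorem 1 of Dehaene (2016) states that the gradient and Hessian of $-\log q_i^{\rm new}$ at $\mu_i$ are
$$E_{h_i}[\nabla\phi_i]\qquad\text{and}\qquad \mathrm{Cov}_{h_i}^{-1}E_{h_i}\big[(\theta-\mu_i)\nabla\phi_i^T\big].$$
It adds that the second quantity approaches $E_{h_i}[\nabla^2\phi_i]$ as the curvature of the hybrid tends to infinity.

The exact half of this statement is easily freed from derivatives. Write the cavity as $\exp(r\cdot\theta-\frac12\theta^TQ\theta)$. Let $\Lambda(r)$ be the log-normalizer of the hybrid, assumed finite near $r$. Its Legendre transform satisfies $\nabla\Lambda^*(\mu_i)=r$ and $\nabla^2\Lambda^*(\mu_i)=\mathrm{Cov}_{h_i}^{-1}$. So $-\log q_i^{\rm new}$ is, up to a constant, the quadratic Taylor polynomial of $\Lambda^*(\theta)-\frac12\theta^TQ\theta$ at $\mu_i$. This is essentially the Gibbs free energy of Opper and Winther (2005), and we claim no novelty for it. So and Turner (2024) and Wilkinson et al. (2023) give other readings of the update as a natural gradient or Newton step.

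Our subject is the approximate half, which determines how EP behaves. The closest work is Dehaene and Barthelmé (2018). They assume bounds on the derivatives of orders two to four or, in a variant, bounded and locally smooth factors. They prove that a parallel sweep approaches a Newton step and that an asymptotically exact fixed point exists. They note that their bounds do not show that the iteration converges. Dehaene and Barthelmé (2015) obtain error rates for smooth, strongly log-concave factors. Ng et al. (2025) prove a Bernstein–von Mises theorem for EP in empirical likelihood models, again through derivatives of the $\phi_i$.

## 2 One Gaussian kernel smooths all the factors

Let $q=N(\mu,\Sigma)$ be the current approximation. Let $\mathcal Q$ be the space of quadratic polynomials modulo constants. In this section we center them under $q$ and use the norm $\|\cdot\|$ of $L^2(q)$, which is the Fisher norm on natural parameters. Let $P$ be the orthogonal projection onto $\mathcal Q$.

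For any $\phi\in L^2(q)$, $P\phi$ is the quadratic Taylor polynomial at $\mu$ of the convolution $\phi*N(0,\Sigma)$. Hence $q^{\rm new}\propto e^{-P\psi}$ is the Gaussian-smoothed Newton step, which is the VB iteration (Opper and Archambeau, 2009).

For a function $F$ of a Gaussian, define the natural gradient $\nabla F\in\mathcal Q$ by
$$\tfrac{d}{ds}F(q_s)\big|_{s=0}=E_q[T\,\nabla F],\qquad q_s\propto qe^{sT},\quad T\in\mathcal Q .$$
With $KL(q)=E_q\log(q/p)$, the VB step reads $\log q^{\rm new}=\log q-\nabla KL$.

Let $e_i$ be $\phi_i+\log q_i$ centered under $q$, so that $h_i\propto qe^{-e_i}$. Put
$$a_i=Pe_i,\qquad R_i=e_i-a_i,\qquad \epsilon_i=\inf\{s>0:E_q\,e^{|e_i|/s}\le2\},\qquad \Omega(q)=\tfrac12\sum_i\|R_i\|^2 .$$
The number $\epsilon_i$ measures how far $h_i$ is from $q$. The function $R_i$ is the non-quadratic part of $\phi_i$, and $\|R_i\|\le2\epsilon_i$. Note that $\Omega$ does not depend on how $q$ is split into the $q_i$.

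**Theorem 1 (Derivative-free representation of the EP update).** *There are universal constants $c,C>0$ such that, in every dimension, $\epsilon_i\le c$ implies*
$$-\log q_i^{\rm new}=P\phi_i-P\big(a_iR_i+\tfrac12R_i^2\big)+r_i,\qquad \|r_i\|\le C\epsilon_i^2\|R_i\|,\tag{1}$$
*and $\|\log q_i^{\rm new}+P\phi_i\|\le C\epsilon_i\|R_i\|$.*

*If $\epsilon_i\le c$ for all $i$, a parallel sweep gives*
$$\log q^{\rm new}=\log q-\nabla(KL-\Omega)+\sum_iP(a_iR_i)-\sum_ir_i.\tag{2}$$
*If, in addition, the $q_i$ form a fixed point, then*
$$\|\nabla(KL-\Omega)\|\le C\sum_i\epsilon_i^2\|R_i\|.\tag{3}$$

To recover the smooth case, let $\phi_i$ have bounded second and third derivatives. Fix $d$, $\mu$ and $q_i$, and let $\Sigma=\sigma^2I$ with $\sigma\to0$. Then $\epsilon_i=O(\sigma)$ and $\|R_i\|=O(\sigma^3)$, so the precision of $q_i^{\rm new}$ is $E_q[\nabla^2\phi_i]+O(\sigma^2)$. Theorem 1 also applies when $\phi_i$ has kinks, cusps or small jumps.

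## 3 Weak factors do not always turn EP into Variational Bayes

Dehaene (2016, Section 5.1) asserts the "folk theorem" that EP minimizes $KL$ in any limit where all hybrids approach $q$. Equation (3) points to $KL-\Omega$ instead. The term $\Omega$ is analogous to the Onsager correction in the expansion of Plefka (1982), and it need not vanish.

**Proposition 1.** *If $\sum_i\epsilon_i^2\to0$, the parallel EP sweep and the VB step differ by $o(1)$ in Fisher norm. This can fail when $\max_i\epsilon_i\to0$ and $\sum_i\epsilon_i^2$ is merely bounded.*

*Specifically, let $d=1$, let $n$ be even, let $f_0$ be the $N(0,1)$ density, and put*
$$f_i=\exp\big((-1)^i\chi/\sqrt n\big)\quad(1\le i\le n),\qquad \chi(\theta)=\sin\theta-\tfrac12e^{3/2}\sin2\theta .$$
*Then $p=N(0,1)$, so VB is exact. At $q_0=f_0$ and $q_1=\dots=q_n=1$, we have $h_i/q\to1$ uniformly in $i$ and $\theta$. Yet one parallel sweep moves the precision from $1$ to a value tending to $0.29\ldots$ Moreover, no sequence of EP fixed points has global approximations converging to $p$.*

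## 4 EP converges to the right answer in regular models

We now fix $d$ and take independent observations $X_1,\dots,X_n$, whose laws may depend on $n$. Write $\theta=\theta_0+\delta_nt$, where the $\delta_n$ are invertible matrices tending to zero. EP commutes with affine maps, so we work in the variable $t$.

The factor $f_0$ is the prior density, assumed bounded, and continuous and positive at $\theta_0$. For $i\ge1$, $f_i$ is a jointly measurable function of $X_i$ and $t$. We scale all factors so that $f_i(0)=1$. We consider two settings. Each comes with weights $w_i$, and we set $w_0=0$.

**(A) Locally asymptotically normal likelihoods.** Here $X_i$ has density $p_i(\cdot|\theta_0)$, and $f_i\propto p_i(X_i|\theta)$. The point $\theta_0$ is interior to the parameter set, and $p_i=0$ outside that set. For each $t$,
$$\sum_{i\ge1}\log f_i(t)=t\cdot\Delta_n-\tfrac12|t|^2+o_P(1),\qquad\Delta_n\Rightarrow N(0,I).\tag{4}$$
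There are also a constant $A$ and nonrandom weights $w_i\ge0$, with $\sum w_i=1$ and $\max w_i\to0$, such that for all $t$
$$H_i(t):=\int\Big(\sqrt{p_i(\cdot|\theta_0+\delta_nt)}-\sqrt{p_i(\cdot|\theta_0)}\Big)^2\le Aw_ie^{A|t|}.\tag{5}$$

Every i.i.d. model that is differentiable in quadratic mean at $\theta_0$, with nonsingular information $J$, satisfies (A). Take $\delta_n=(nJ)^{-1/2}$ and $w_i=1/n$. Then (4) is Theorem 7.2 of van der Vaart (1998). Condition (5) holds because the squared Hellinger distance is $O(|\theta-\theta_0|^2)$ near $\theta_0$ and bounded elsewhere.

**(B) Lipschitz losses, possibly misspecified.** Here the $X_i$ are i.i.d. from a fixed law, and $f_i=e^{-\phi(X_i,\theta)}$ with $|\phi(x,\theta)|\le A|\theta-\theta_0|$. Almost surely, $\phi(X_1,\cdot)$ is differentiable at the single point $\theta_0$. For some positive definite $J$,
$$E\phi(X_1,\theta)=\tfrac12(\theta-\theta_0)^TJ(\theta-\theta_0)+o(|\theta-\theta_0|^2).$$
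We take $\delta_n=(nJ)^{-1/2}$, $w_i=1/n$ and $\Delta_n=-\delta_n\sum_i\nabla\phi(X_i,\theta_0)$. This is the usual setting for quantile and hinge losses with bounded covariates.

We call the posterior *tight* if its mass on $\{|t|>B_n\}$ tends to zero in probability whenever $B_n\to\infty$. We write $TV$ for the total variation distance.

**Theorem 2 (Newton limit and convergence of EP).** *Assume (A) or (B). Fix $\tau\in(0,1)$, a compact set $K_0$ of nondegenerate Gaussians in the variable $t$, and a nonrandom schedule for each $n$. With probability tending to one, EP has a fixed point whose global approximation $q^\star$ has the following properties.*

1. *For every $q^{(0)}\in K_0$, EP started from $q_i=(q^{(0)})^{w_i}$ meets only proper cavities. After $k$ sweeps,*
$$TV(q^{(k)},q^\star)\le\tau^k\qquad\text{for all }k\ge1 .$$
2. *$TV\big(q^\star,N(\Delta_n,I)\big)\le\tau$.*
3. *No other fixed point has its global approximation in $K_0$.*
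4. *If the posterior is tight, then $TV(q^\star,p)\le\tau$.*

One Newton step on the energy $\frac12|t|^2-t\cdot\Delta_n$ returns $N(\Delta_n,I)$ from any start. The theorem says that one EP sweep asymptotically performs this step, even when $\psi$ has no useful Hessian.

The first claim holds simultaneously over $K_0$, so the start may depend on the data. In the i.i.d. cases above, we may start from $N(\hat\theta,I/n)$ for any $\sqrt n$-consistent estimator $\hat\theta$.

For i.i.d. models differentiable in quadratic mean, tightness follows from the Bernstein–von Mises theorem (van der Vaart, 1998, Theorem 10.1). Its only further hypothesis is that $\theta_0$ can be tested uniformly consistently against the complement of each of its neighborhoods. So, for a bounded prior, EP needs no more regularity than that theorem does.

## 5 What this changes

### 5.1 EP can succeed where both of its limits fail

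Let $V$ be even, equal to $k$ at $1-2^{-k}$ for $k=0,1,\dots$, affine between these points, and infinite outside $(-1,1)$. Consider the log-concave location model with density proportional to $e^{-V(x-\theta)}$, and a $N(0,1)$ prior.

The function $e^{-V/2}$ is absolutely continuous, and $\int V'^2e^{-V}\le4\sum_k(2/e)^k<\infty$. The model is therefore differentiable in quadratic mean. The sample mean provides both the tests and the starting point, so EP converges and is asymptotically exact.

The posterior has bounded support, so $KL(q)=\infty$ for every Gaussian $q$, and VB gives no answer. Also, $\psi''=1$ wherever it exists. The Laplace approximation is therefore undefined or has variance $1$, while the correct order is $1/n$.

### 5.2 Limits of the results

Theorem 1 concerns hybrids that are close to $q$. Theorem 2 is asymptotic, keeps the dimension fixed, and gives no rate in $n$. It also needs a start at the scale of the posterior. Some condition on the start is unavoidable, since EP can diverge from a poor one (Dehaene and Barthelmé, 2018).

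# Appendix

Section A proves Theorem 1. Section B linearizes the update in $f_i$ rather than $\phi_i$, which allows factors that vanish, and proves Proposition 1. Sections C and D prove Theorem 2. The constant $C$ may change from line to line.

## A The Gaussian kernel representation

*Proof of Theorem 1.* By an affine change of variable, take $q=N(0,I)$, and call the variable $z$. Write $E$ for $E_q$ and $\|\cdot\|_k$ for the norm of $L^k(q)$. All implied constants are universal.

Expanding in Hermite polynomials gives
$$PX=v\cdot z+\tfrac12\langle W,zz^T-I\rangle,\qquad v=E[zX],\quad W=E[(zz^T-I)X],$$
with $\|PX\|^2=|v|^2+\frac12\|W\|_F^2$. Here $v$ and $W$ are the gradient and Hessian at $0$ of $x\mapsto EX(x+z)$, as claimed in Section 2.

Hypercontractivity gives $\|T\|_k\le(k-1)\|T\|$ for $T\in\mathcal Q$ and $k\ge2$ (Janson, 1997, Theorem 5.10). By duality and Hölder's inequality,
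$$\|P(XY)\|\le3\|X\|_4\|Y\| .\tag{6}$$

**Moment matching.** Let $\omega q$ be a probability density, and let $m=P\omega$ have coefficients $(v,W)$. The mean of $\omega q$ is $v$, and its covariance is $S=I+W-vv^T$. The Gaussian with these moments is proportional to $qe^{\Gamma(m)}$, where $\Gamma(m)\in\mathcal Q$ has coefficients $(S^{-1}v,\,I-S^{-1})$.

For $\|m\|\le1/4$ we have $\|S-I\|_F\le2\|m\|$. The differential of $\Gamma$ is
$$\big(S^{-1}dv-S^{-1}dS\,S^{-1}v,\ \ S^{-1}dS\,S^{-1}\big),\qquad dS=dW-dv\,v^T-v\,dv^T .$$
Therefore, in operator norm,
$$D\Gamma(m)=\mathrm{Id}+O(\|m\|).\tag{7}$$

**Interpolation.** Drop the index $i$. For $0\le s\le1$, put
$$e_s=a+sR=(1-s)a+se,\qquad \omega_s=e^{-e_s}/Ee^{-e_s},\qquad m_s=P\omega_s .$$
Since $\|a\|\le2\epsilon$, hypercontractivity gives $Ee^{|a|/(C\epsilon)}\le2$. By convexity the same holds for $e_s$. We have $Ee_s=0$ and $|e^{-x}-1+x|\le x^2e^{|x|}$. So, if $c$ is small enough,
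$$\|\omega_s-1+e_s\|_4=O(\epsilon^2).$$
In particular, $\|m_s\|=O(\epsilon)$ and $E[\omega_sR]=O(\epsilon\|R\|)$.

The exponential moments allow differentiation under the integral. Using $PR=0$ and (6),
$$\tfrac{d}{ds}m_s=-P(\omega_sR)+E[\omega_sR]\,m_s=P(e_sR)+O(\epsilon^2\|R\|).$$
Hence $m_1-m_0=P(aR+\frac12R^2)+O(\epsilon^2\|R\|)$. The main term is $O(\epsilon\|R\|)$ by (6).

The density $\omega_0q$ is Gaussian, so $\Gamma(m_0)=-a$. By (7),
$$\Gamma(m_1)=-a+P(aR+\tfrac12R^2)+O(\epsilon^2\|R\|).$$
Since $\omega_1q=h_i$, we have $\log q_i^{\rm new}=\log q_i+\Gamma(m_1)$. Also $a=P\phi_i+\log q_i$ in $\mathcal Q$. This proves (1) and the bound that follows it.

**Summation.** Differentiating along $q_s\propto qe^{sT}$ gives $\nabla KL=P(\psi+\log q)=\sum_ia_i$.

The $i$-th term of $2\Omega(q_s)$ is $E_{q_s}R_i^2$ minus the squared norm of the projection of $R_i$, in $L^2(q_s)$, onto polynomials of degree at most two. That projection vanishes at $s=0$, so its squared norm is $O(s^2)$. Hence $\nabla\Omega=\frac12\sum_iP(R_i^2)$, and summing (1) gives (2).

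At a fixed point, (1) gives $\|a_i\|=O(\epsilon_i\|R_i\|)=O(\epsilon_i^2)$. Then (6) gives $\|P(a_iR_i)\|=O(\epsilon_i^2\|R_i\|)$, and (3) follows from (2). ∎

## B The update as an analytic map

### B.1 Linearizing in the factor

From now on, $\mathcal Q$ carries a fixed Euclidean norm $|\cdot|$, and $\mathcal Q_{\mathbb C}$ is its complexification. We identify nondegenerate Gaussians with the open set $\mathcal D\subset\mathcal Q$ of their log-densities. For $K\subset\mathcal D$, let $K_r$ be its open $r$-neighborhood in $\mathcal Q_{\mathbb C}$.

Let $U_f(c)\in\mathcal Q$ be the logarithm of the EP approximation of a factor $f$ when the cavity is $e^c$. Note that $U_{e^g}(c)=g$ whenever $c+g\in\mathcal D$.

**Lemma 1.** *Let $K\subset\mathcal D$ be compact. There are constants $r,r',C>0$, a Gaussian density $\gamma$, and a bounded linear map $\mathcal A$ from $L^1(\gamma)$ to the bounded holomorphic maps $K_r\to\mathcal Q_{\mathbb C}$, with the following properties. Write $\|\cdot\|_\gamma$ and $\|\cdot\|_\infty$ for the norms of these two spaces. The real points of $K_r$ lie in $\mathcal D$. If $f,\tilde f\ge0$ are within $r'$ of $1$ in $L^1(\gamma)$, then:*

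*(i) $U_f$ extends holomorphically to $K_r$, and*
$$\|U_f-U_{\tilde f}-\mathcal A(f-\tilde f)\|_\infty\le C\big(\|f-1\|_\gamma+\|\tilde f-1\|_\gamma\big)\|f-\tilde f\|_\gamma .$$

*(ii) If $c\in\mathcal Q$ satisfies $c+U_f(c)=\lambda\in K$, then $|c-\lambda|\le C\|f-1\|_\gamma$.*

*Proof.* For $r$ small and $\gamma$ wide enough, $(1+|t|^2)|e^{c(t)}|\le C\gamma(t)$ for all $c\in K_r$, where we normalize $c(0)=0$. Thus
$$m_f(c)=\int(1,t,tt^T)f(t)e^{c(t)}\,dt$$
is holomorphic in $c$, linear in $f$, and bounded by $C\|f\|_\gamma$.

We have $U_f(c)=\Gamma(m_f(c))-c$, where $\Gamma$ is now the rational map from unnormalized moments to natural parameters. It has no pole on the compact set $m_1(K)$. So it is holomorphic, with bounded first and second derivatives, on a complex neighborhood of that set. For small $r$ and $r'$, this neighborhood contains the ball of radius $Cr'$ around $m_1(c)$ for every $c\in K_r$. Taylor's formula now gives (i), with $\mathcal Af(c)=D\Gamma(m_1(c))\,m_f(c)$.

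Taking $\tilde f=1$ and shrinking $r'$ gives $\|U_f\|_\infty\le C\|f-1\|_\gamma\le r/2$. By Brouwer's theorem, $c\mapsto\lambda-U_f(c)$ has a fixed point in the real ball of radius $r/2$ around $\lambda$. This point satisfies the bound in (ii).

There is no other solution. If two cavities $c,c'$ give hybrids $h,h'$ with the same first two moments, then $\int(h-h')\log(h/h')=\int(h-h')(c-c')=0$. Hence $h=h'$. The polynomial $c-c'$ is then constant on a set of positive measure, so $c=c'$. ∎

### B.2 The counterexample

*Proof of Proposition 1.* The first claim follows by summing $\|\log q_i^{\rm new}+P\phi_i\|\le2C\epsilon_i^2$.

For the example, we use the identities $E[z\sin kz]=ke^{-k^2/2}$ and $E[(z^2-1)\cos kz]=-k^2e^{-k^2/2}$ under $N(0,1)$. Since $\chi$ is odd, the first gives $P\chi=0$. The second gives
$$\kappa:=E[(z^2-1)\chi^2]=2e^{-2}+\tfrac12e-\tfrac92e^{-3}+2e^{-5}=1.419\ldots$$
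At the stated start, $h_i/q=1+O(n^{-1/2})$ uniformly. We also have $a_i=0$, $\epsilon_i=O(n^{-1/2})$ and $\sum_iR_i^2=\chi^2$. By (2),
$$\log q^{\rm new}-\log q=\tfrac12P(\chi^2)+O(n^{-1/2})=\tfrac\kappa4(z^2-1)+O(n^{-1/2}).$$
The precision therefore tends to $1-\kappa/2=0.29\ldots$

Suppose that a sequence of fixed points has $q\to p$. Since $f_0$ is Gaussian, $q_0\propto f_0$ and $\epsilon_0=0$. For $i\ge1$, Lemma 1(ii) gives $|\log q_i|=O(n^{-1/2})$, so $\epsilon_i=O(n^{-1/2})$. By (3), $\nabla(KL-\Omega)\to0$. In this example $KL$ and $\Omega$ do not depend on $n$, and their gradients are continuous. But at $p$ we have $\nabla KL=0$ and $\nabla\Omega=\frac12P(\chi^2)\ne0$, a contradiction. ∎

## C Regular factors are almost Gaussian

From now on, $E$ is the expectation over the data. Put $u_i=\sqrt{f_i}-1$.

We use a standard consequence of truncation. Suppose that independent vectors $s_i$ have $\sum E|s_i|^2=O(1)$ and satisfy Lindeberg's condition, namely $\sum E[|s_i|^2;|s_i|>\epsilon]\to0$ for all $\epsilon>0$. Then
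$$\max_i|s_i|=o_P(1),\qquad E\Big|\sum_i(s_is_i^T-Es_is_i^T)\Big|\to0.\tag{8}$$

### C.1 Expanding the square roots

The next lemma follows Le Cam's classical method (Le Cam and Yang, 2000). Sums run over $i\ge1$.

**Lemma 2.** *Under (A) or (B), there are centered vectors $s_i$, each a function of $X_i$, and nonrandom matrices $J_i\succeq0$ with the following properties. Put $\ell_i(t)=s_i\cdot t$ and $\beta_i=2Eu_i-\frac14E\ell_i^2+\frac12t^TJ_it$.*

*(i) The $s_i$ satisfy Lindeberg's condition, $E|s_i|^2+|J_i|\le Cw_i$, $\sum J_i\to I$, and $\sum s_i=\Delta_n+o_P(1)$.*

*(ii) The functions $\sum E(2u_i-\ell_i)^2$ and $\sum|\beta_i|$ tend to zero for each $t$, and are at most $Ce^{C|t|}$.*

*Proof under (A).* Fix $t$, and take $n$ large enough that $\theta=\theta_0+\delta_nt$ lies in the parameter set. With $\sigma_i=1-Ef_i(t)\ge0$, we have
$$H_i=Eu_i^2+\sigma_i=-2Eu_i .$$

By (4), all the $\log f_i(t)$ are finite with probability tending to one. By (5), they are uniformly asymptotically negligible. If the sums of such an independent array have a normal limit, its largest term tends to zero in probability (Gnedenko and Kolmogorov, 1954, §26). Thus $\max|u_i|=o_P(1)$.

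Let $B_i$ be the set of values of $X_i$ at which $|u_i|>\epsilon$ or $p_i(\cdot|\theta_0)=0$. The probability that some $X_i$ lies in $B_i$ tends to zero under $\theta_0$. By (4), the likelihood ratio converges in law to a variable of mean one. Le Cam's first lemma then gives contiguity, so this probability also tends to zero under $\theta$. By independence, the sum of the probabilities of the $B_i$ tends to zero under both laws. Since $(\sqrt x-\sqrt y)^2\le x+y$, we get
$$\sum\sigma_i+\sum E[u_i^2;|u_i|>\epsilon]\to0 .$$

Put $\bar u_i=u_i-Eu_i$. By (5), $\sum(Eu_i)^2\to0$. So the $\bar u_i$ satisfy Lindeberg's condition, and $\sum E\bar u_i^2=\sum H_i+o(1)$. The expansion $\log f_i=2u_i-u_i^2+O(|u_i|^3)$ and (8) give
$$\sum\log f_i(t)=2\sum\bar u_i(t)-2\sum H_i(t)+o_P(1).$$
Apply the central limit theorem along subsequences on which $\sum H_i(t)$ converges, and compare with (4). This shows that $\sum H_i(t)\to|t|^2/4$. It follows that $2\sum\bar u_i(t)=t\cdot\Delta_n+o_P(1)$.

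Let the $k$-th coordinate of $s_i$ be the value of $2\bar u_i$ at the $k$-th basis vector, and let $J_i=Es_is_i^T$. The variables $2\bar u_i(t)-\ell_i(t)$ form a centered Lindeberg array whose sum tends to zero in probability. By the central limit theorem along subsequences, their total variance tends to zero. Hence $\sum E(2u_i-\ell_i)^2\to0$.

By Cauchy–Schwarz, $\sum|E\ell_i^2-4Eu_i^2|\to0$. This gives $\sum J_i\to I$. It also gives $\sum|\beta_i|\to0$, since $\beta_i=\frac14E\ell_i^2-Eu_i^2-\sigma_i$. The remaining bounds follow from (5), because $|Eu_i|\le H_i$ and $Eu_i^2\le H_i$ for all $t$.

*Proof under (B).* Take $s_i=-\delta_n\nabla\phi(X_i,\theta_0)$ and $J_i=I/n$, and put $D=\log f_1(t)$. Then $|s_i|\le C/\sqrt n$ and $|D|\le C|t|/\sqrt n$. By bounded convergence, $nE(D-\ell_1)^2\to0$.

The expansion of $E\phi$ gives $nED\to-|t|^2/2$, which forces $Es_i=0$. Together with the linear growth of $\phi$, it also gives $|ED|\le C|t|^2/n$ for all $t$. The claims now follow from $2u_1=D+\frac14D^2+O(|D|^3e^{|D|})$. ∎

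### C.2 Splitting the update

Define $g_0=0$ and, for $i\ge1$,
$$g_i=\ell_i-\tfrac14(\ell_i^2-E\ell_i^2)-\tfrac12t^TJ_it\in\mathcal Q .$$
By Lemma 2 and (8), $\max|g_i|=o_P(1)$, $\sum|g_i|^2=O_P(1)$, and
$$\bar\lambda:=\sum_ig_i=t\cdot\Delta_n-\tfrac12|t|^2+o_P(1)\quad\text{in }\mathcal Q.\tag{9}$$

**Lemma 3.** *Fix $K$ as in Lemma 1. Then $\max_i\|f_i-1\|_\gamma=o_P(1)$. With probability tending to one,*
$$U_{f_i}=g_i+M_i+\zeta_i\quad\text{on }K_r\text{ for all }0\le i\le n .$$
*Here the $M_i$ are independent centered holomorphic maps, $\sum E\|M_i\|_\infty^2\to0$, and $\sum\|\zeta_i\|_\infty=o_P(1)$.*

*Proof.* Put $\rho_0=0$ and $\rho_i=2u_i-2Eu_i-\ell_i$ for $i\ge1$. Let $M_i=\mathcal A\rho_i$. By Lemma 2(ii) and dominated convergence, $\sum E\int\rho_i^2\gamma\to0$. This gives the claims about the $M_i$.

For $i\ge1$, let $v_i=|s_i|+\sqrt{w_i}$. Then $\max v_i=o_P(1)$ and $\sum v_i^2=O_P(1)$. When $v_i$ is small, Taylor's formula gives
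$$\|e^{g_i}-1\|_\gamma\le Cv_i,\qquad\|e^{g_i}-1-g_i-\tfrac12\ell_i^2\|_\gamma\le Cv_i^3 .$$
Since $f_i=1+2u_i+u_i^2$, we obtain, in $L^1(\gamma)$,
$$f_i-e^{g_i}-\rho_i=\beta_i+(u_i^2-\tfrac14\ell_i^2)+O(v_i^3).$$

The norms of the right-hand sides sum to $o_P(1)$. This uses Lemma 2(ii), with Cauchy–Schwarz for the middle term. Also $\|f_0-1\|_\gamma\to0$ by bounded convergence. Hence
$$\sum\|f_i-e^{g_i}-\rho_i\|_\gamma=o_P(1),\qquad\sum\|f_i-e^{g_i}\|_\gamma^2=o_P(1).$$
It follows that $\max\|f_i-1\|_\gamma=o_P(1)$ and $\sum\|f_i-1\|_\gamma^2=O_P(1)$. Now apply Lemma 1(i) with $\tilde f=e^{g_i}$, and sum the errors by Cauchy–Schwarz. ∎

## D Convergence of the iteration

The sum $\sum\|M_i\|_\infty$ may diverge, so we need cancellation among the $M_i$. After one sweep, however, each $M_i$ is evaluated at a cavity that depends on all the data. We therefore need a pathwise bound.

### D.1 Sums along a rough path

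We use a discrete form of the controlled paths of Gubinelli (2004); see also Bayer et al. (2022).

Let $\xi_1,\dots,\xi_m$ belong to a real $\ell^1$ space with countably many coordinates $\alpha$. For $0\le a\le b\le m$, put
$$Z_{ab}=\sum_{a<k\le b}\xi_k,\qquad\Pi_{ab}=\sum_{a<j<k\le b}\xi_j\otimes\xi_k .$$
Tensors also carry the $\ell^1$ norm. For an array $N_{ab}$, let $[N]_s$ be the supremum of $(\sum_j|N_{b_{j-1}b_j}|^s)^{1/s}$ over increasing sequences of indices. For a sequence, $[\cdot]_s$ is applied to its increments.

For $y_0,\dots,y_m\in\mathcal Q_{\mathbb C}$, define
$$\|y\|_Z=\inf_{y'}\Big\{\max_b|y_b|+\max_b|y'_b|+[y']_{5/2}+[y^\#]_{5/4}\Big\},\qquad y^\#_{ab}=y_b-y_a-y'_aZ_{ab}.$$
The infimum is over sequences of bounded real-linear maps $y'_b:\ell^1\to\mathcal Q_{\mathbb C}$. This is a complex norm. Taking $y'=0$ shows that
$$\max_b|y_b|\le\|y\|_Z\le|y_0|+2\sum_b|y_b-y_{b-1}|.\tag{10}$$

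**Lemma 4.** *Let $F_\alpha:\mathcal Q_{\mathbb C}\to\mathcal Q_{\mathbb C}$ be bounded by $1$, together with their first two real derivatives. Put $F(c)\xi=\sum_\alpha\xi^\alpha F_\alpha(c)$. If $[Z]_{5/2}$, $[\Pi]_{5/4}$ and $\|y\|_Z$ are at most $L$, then*
$$z_b=\sum_{k\le b}F(y_{k-1})\xi_k$$
*satisfies $\|z\|_Z\le C_L$, where $C_L$ does not depend on $m$.*

*Proof.* Choose $y'$ within $1$ of the infimum. Let
$$\omega(a,b)=[Z]_{5/2}^{5/2}+[y']_{5/2}^{5/2}+[\Pi]_{5/4}^{5/4}+[y^\#]_{5/4}^{5/4},$$
with the variations restricted to $[a,b]$. Then $\omega$ is superadditive, and bounded in terms of $L$. Implied constants below depend only on $L$.

Put $G_a=F(y_a)$ and $G'_a(\xi\otimes\xi')=\big(DF(y_a)[y'_a\xi]\big)\xi'$. Both are bounded. We have $|y_b-y_a|\lesssim\omega(a,b)^{2/5}$, so Taylor's formula gives
$$|G_b-G_a|+|G'_b-G'_a|\lesssim\omega(a,b)^{2/5},\qquad|G_b-G_a-G'_a(Z_{ab}\otimes\cdot)|\lesssim\omega(a,b)^{4/5}.$$

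Let $\Xi_{ab}=G_aZ_{ab}+G'_a\Pi_{ab}$. Since $\Pi_{k-1,k}=0$, we have $\Xi_{k-1,k}=z_k-z_{k-1}$. For $a<k<b$, the identity $\Pi_{ab}=\Pi_{ak}+\Pi_{kb}+Z_{ak}\otimes Z_{kb}$ gives
$$\Xi_{ak}+\Xi_{kb}-\Xi_{ab}=\big(G_k-G_a-G'_a(Z_{ak}\otimes\cdot)\big)Z_{kb}+(G'_k-G'_a)\Pi_{kb}=O\big(\omega(a,b)^{6/5}\big).$$

Any partition of $[a,b]$ into $N\ge2$ intervals has an interior point whose neighbors $a',b'$ satisfy $\omega(a',b')\le2\omega(a,b)/(N-1)$. Start from the finest partition and remove such points one at a time. This gives
$$|z_b-z_a-\Xi_{ab}|\lesssim\omega(a,b)^{6/5}\sum_{N\ge1}N^{-6/5}.$$
Hence $|z_b-z_a-G_aZ_{ab}|\lesssim\omega(a,b)^{4/5}$. The choice $z'=G$ and superadditivity finish the proof. ∎

We will check the hypotheses with two published inequalities. Let $N,N'$ be real square-integrable martingales for the same filtration, started at zero. Let $\Pi_{ab}=\sum_{a<j<k\le b}(N_j-N_{j-1})(N'_k-N'_{k-1})$. Then, for a universal $C$,
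$$E[N]_{5/2}\le C(EN_m^2)^{1/2},\qquad E[\Pi]_{5/4}\le C\big(EN_m^2\,E{N'_m}^{2}\big)^{1/2}.\tag{11}$$
The first is due to Lépingle (1976). The second is a case of Theorem 1.1 of Kovač and Zorin-Kranich (2019).

### D.2 A sweep is a contraction

*Proof of Theorem 2, claims 1–3.* Let the blocks be $I_1,\dots,I_m$. We describe the state of EP by $x=(x_i)_i$, where $\log q_i=g_i+x_i$. Let $(Sx)_b$ be the sum of the $x_i$ over the first $b$ blocks, with $(Sx)_0=0$.

Let $y$ be the state before a sweep and $x$ the state after it. The cavity used for $i\in I_b$ is
$$c_i(x,y)=Y_{b-1}-g_i-y_i,\qquad Y_b=\bar\lambda+(Sx)_b+(Sy)_m-(Sy)_b.\tag{12}$$
A sweep therefore solves
$$x=\Phi(x,y),\qquad\Phi_i(x,y)=U_{f_i}(c_i(x,y))-g_i .$$
Block $b$ of $\Phi$ depends on $x$ only through earlier blocks. So the solution is reached by applying $\Phi(\cdot,y)$ to $0$, $m$ times. The initial state is $x_i^{(0)}=w_i\lambda^{(0)}-g_i$, with $\lambda^{(0)}\in K_0$. All bounds below are uniform in $\lambda^{(0)}$.

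**Step 1: a compact set of cavities.** Let $W_b$ be the total weight of the blocks $b,\dots,m$. For $i\in I_b$,
$$c_i(0,x^{(0)})=(Sg)_{b-1}+(W_b-w_i)\lambda^{(0)} .$$
By Doob's inequality and (8), the partial sums of the $s_j$ are uniformly $O_P(1)$, and those of $s_js_j^T-Es_js_j^T$ are uniformly $o_P(1)$. So these cavities are uniformly $O_P(1)$.

The precision of $g_j$ is $J_j+\frac12(s_js_j^T-Es_js_j^T)$. By Lemma 2(i), the precision of $c_i(0,x^{(0)})$ is therefore at least
$$\big(\max(0,1-CW_b)+c_0W_b-o_P(1)\big)I,$$
where $c_0>0$ is a lower bound for the precisions in $K_0$. This stays away from zero, uniformly in $b$.

Fix $\nu>0$. By the above and (9), there is a compact $K$, with $K_0\subset K\subset\mathcal D$, that has the following property. For large $n$, with probability at least $1-\nu$, $K$ contains $\bar\lambda$, every $c_i(0,0)=\bar\lambda-g_i$, and every $c_i(0,x^{(0)})$. We apply Lemmas 1 and 3 to this $K$.

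**Step 2: a norm on states.** Multiply $M_i$ by a fixed smooth cutoff that equals $1$ on $K_{r/2}$ and has compact support in $K_r$. Expand each real coordinate of the product in a real Fourier series, on a cube containing $K_r$. By Cauchy's estimates, every derivative of the product is $O(\|M_i\|_\infty)$. So the coefficients decay faster than any power of the frequency. The periodic extension can thus be written as
$$\tilde M_i=\sum_\alpha m_i^\alpha F_\alpha,\qquad|m_i^\alpha|\le C_\alpha\|M_i\|_\infty,\qquad\sum_\alpha C_\alpha<\infty,$$
with fixed functions $F_\alpha$ as in Lemma 4. The real coefficients $m_i^\alpha$ are linear in $M_i$, so they are centered and independent over $i$. The map $\tilde M_i$ equals $M_i$ on $K_{r/2}$. Its supremum and its Lipschitz constant are at most $C\|M_i\|_\infty$.

Choose nonrandom $\eta_n>0$ with $\eta_n\to0$ and $\eta_n^2\ge\sum E\|M_i\|_\infty^2$. Put
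$$\xi_b^\alpha=\eta_n^{-1}\sum_{i\in I_b}m_i^\alpha .$$
Append to $\xi_b$ the $d$ coordinates of $\sum_{i\in I_b}s_i$, with $s_0=0$, and set $F_\alpha=0$ for these coordinates.

Each coordinate of $Z_{0b}$ is a martingale in $b$, and the sum over $\alpha$ of their $L^2$ norms is bounded. By (11) and the triangle inequality over coordinates, $[Z]_{5/2}$ and $[\Pi]_{5/4}$ are $O_P(1)$.

On complex states, define
$$\|x\|_*=\Big(\sum_i|x_i|^2\Big)^{1/2}+\|Sx\|_Z .$$
By (10), $\|x\|_*\le3\sum|x_i|$.

We have $\|x^{(0)}\|_*=O_P(1)$. Indeed, $\sum|x_i^{(0)}+\ell_i|$ and $\sum|\ell_i|^2$ are $O_P(1)$, and $(S\ell)_b$ is a fixed bounded linear function of $Z_{0b}$.

We now work on the event of Step 1, intersected with the event that the decomposition of Lemma 3 holds and that
$$[Z]_{5/2},\quad[\Pi]_{5/4},\quad\|x^{(0)}\|_*,\quad\sum|g_i|^2$$
are bounded by a constant. For a large enough constant and large $n$, this has probability at least $1-2\nu$.

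**Step 3: the basic estimate.** Fix $L$. Suppose that a sequence $Y$ and points $c_i\in K_{r/2}$ satisfy
$$\|Y\|_Z\le L,\qquad\sum_b\sum_{i\in I_b}|c_i-Y_{b-1}|^2\le L .$$
We claim that
$$\big\|\big(U_{f_i}(c_i)-g_i\big)_i\big\|_*\le\kappa_n:=C\Big(\eta_n+\big(\textstyle\sum\|M_i\|_\infty^2\big)^{1/2}+\sum\|\zeta_i\|_\infty\Big)=o_P(1).\tag{13}$$

For $i\in I_b$, write
$$U_{f_i}(c_i)-g_i=\tilde M_i(Y_{b-1})+\big(\tilde M_i(c_i)-\tilde M_i(Y_{b-1})\big)+\zeta_i(c_i).$$
The first term has block sums $\eta_nF(Y_{b-1})\xi_b$, to which Lemma 4 applies. Its $\ell^2$ norm is at most $C(\sum\|M_i\|_\infty^2)^{1/2}$. By Cauchy–Schwarz, the second term obeys the same bound in $\ell^1$. The third has $\ell^1$ norm at most $\sum\|\zeta_i\|_\infty$. This proves (13).

**Step 4: contraction.** Let $r_0=r/8$. By (12),
$$|c_i(x,y)-c_i(\tilde x,\tilde y)|\le\|x-\tilde x\|_*+2\|y-\tilde y\|_*,\qquad\|Y\|_Z\le|\bar\lambda|+\|x\|_*+2\|y\|_* .$$
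Suppose that $\|x\|_*\le r_0$, and that either $\|y\|_*\le r_0$ or $y=x^{(0)}$. By Step 1, all the $c_i(x,y)$ lie in $K_{r/2}$. So (13) applies with a fixed $L$, and $\|\Phi(x,y)\|_*\le\kappa_n$.

We may assume that $\kappa_n\le r_0/8$. Iterating $\Phi(\cdot,y)$ from $0$ shows that the sweep from any such real $y$ meets only proper cavities. Its result $Ty$ satisfies $\|Ty\|_*\le\kappa_n$.

We now turn this bound into a contraction, as in Earle and Hamilton (1970). The map $\Phi$ is holomorphic and bounded by $\kappa_n$ on the product of two complex balls of radius $r_0$. By Cauchy's estimate on complex lines, it is $(2\kappa_n/r_0)$-Lipschitz in each argument on the balls of radius $r_0/2$. From $Ty=\Phi(Ty,y)$ we get, on the real ball of radius $r_0/2$,
$$\|Ty-T\tilde y\|_*\le(4\kappa_n/r_0)\,\|y-\tilde y\|_* .$$

So $T$ has a unique fixed point $x^\star$ in this ball, and
$$\|x^{(k)}-x^\star\|_*\le2\kappa_n(4\kappa_n/r_0)^{k-1}\qquad(k\ge1).$$
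The global approximation of a state $x$ is $\bar\lambda+(Sx)_m$. Total variation is Lipschitz in the natural parameters on compact subsets of $\mathcal D$. Since $\kappa_n=o_P(1)$, claim 1 follows. Claim 2 follows from $\|x^\star\|_*\le\kappa_n$ and (9).

**Step 5: uniqueness.** Let $x$ be any fixed point whose global approximation $\lambda$ lies in $K$. By Lemmas 1(ii) and 3, its cavities $c_i$ lie in $K_{r/2}$, outside an event of vanishing probability that does not depend on $x$. Then
$$\lambda-c_i=g_i+M_i(c_i)+\zeta_i(c_i)$$
is bounded in $\ell^2$. Apply (13) with the constant sequence $Y_b=\lambda$, having chosen $L$ large enough. This gives $\|x\|_*\le\kappa_n$, so $x=x^\star$.

Since $\nu$ was arbitrary, claims 1–3 hold with probability tending to one. ∎

### D.3 Comparison with the posterior

*Proof of Theorem 2, claim 4.* This last step is the standard Bernstein–von Mises argument. Put
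$$\mathcal L_n=\prod_{i=0}^nf_i,\qquad\bar{\mathcal L}_n(t)=\exp(t\cdot\Delta_n-\tfrac12|t|^2).$$
For each $t$, their difference is $o_P(1)$. This is (4) under (A), and it follows from the proof of Lemma 2 under (B).

The variables $\mathcal L_n(t)$ are uniformly integrable, and their means are locally bounded in $t$. Under (A), this holds because $E\mathcal L_n(t)\le f_0(t)\to1$ and the limit in law has mean one. Under (B), it holds because $Ef_1(t)^2\le1+C/n$ on bounded sets of $t$.

The function $\bar{\mathcal L}_n$ is bounded by $e^{|\Delta_n|^2/2}$, and $\Delta_n=O_P(1)$. Restricting to events on which $\Delta_n$ is bounded, dominated convergence gives
$$\int_{|t|\le B}|\mathcal L_n-\bar{\mathcal L}_n|\,dt=o_P(1)\qquad\text{for every }B>0 .$$
The integral of $\bar{\mathcal L}_n$ over this ball is bounded away from zero in probability. So $p$ and $N(\Delta_n,I)$, conditioned on the ball, are $o_P(1)$ apart in total variation. The same then holds for some sequence of radii $B_n\to\infty$.

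Tightness now gives $TV(p,N(\Delta_n,I))=o_P(1)$. Claim 4 follows from claims 1–3 applied with $\tau/2$. ∎
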